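# Identified but Intractable: Worst-Case Hardness of Multivariate Causal Effects with Mostly Valid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

With one treatment and a majority of valid instruments, the causal effect is a median of ratios. With many treatments, a generalized majority rule still identifies the effect, but methods based on this rule search over subsets of instruments. We prove that, unless NP = RP, no polynomial-time method succeeds on all such problems when the number of treatments grows in proportion to the number $n$ of instruments. This holds even if the covariances are known exactly, 99% of the instruments are valid, every just-identifying subset has full rank, and every subset larger by $0.01n$ has condition number at most $n^{0.01}$. Determining the sign of one effect is already hard. It follows that, in Gaussian linear models, an effect can be estimable from nearly linearly many observations while no polynomial-time estimator succeeds uniformly at any polynomial sample size. The argument also shows that decoding linear codes over a fixed finite field is NP-hard, under randomized reductions, within any fixed positive fraction of the minimum distance.

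## 1 INTRODUCTION

Instrumental variables (IVs) allow an analyst to learn the effect of a treatment $X$ on an outcome $Y$ when the two have unobserved common causes. A candidate instrument is valid if it shifts $X$, is not confounded with $Y$, and acts on $Y$ through $X$ alone. The last two conditions cannot be verified one candidate at a time. Much recent work therefore assumes only that enough candidates are valid, without specifying which.

For a scalar treatment, each candidate proposes one value of the effect. If most candidates are valid, the median proposal is correct (Han, 2008; Kang et al., 2016; Bowden et al., 2016). With $d$ treatments and $n$ candidates, each candidate proposes a hyperplane. If every $d$ candidates are jointly relevant, the effect is identified once more than $(n+d-1)/2$ are valid (Liang et al., 2022; Mei et al., 2026). The procedures that accompany this *generalized majority rule* examine subsets of size $d$, so their cost grows exponentially with the number of treatments.

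Penn et al. (2025) meet the same obstacle in their study of budget constraints. Their algorithm, `budgetIV`, runs in polynomial time for a scalar effect and uses subset selection otherwise. They conjecture that this is unavoidable, and that finding any feasible effect is NP-hard.

For unrestricted inputs, NP-hardness follows from classical results on linear systems (Amaldi and Kann, 1995). Those results do not impose the identifying conditions of the IV literature. They leave open the possibility that the effect is easy to compute whenever it is well identified, as it is for $d=1$.

We rule this out, assuming NP $\neq$ RP. Fix any ratio $d/n$ in $(0,1)$ and any sufficiently small positive fraction of invalid instruments. We show that finding the sign of one coefficient is hard in the worst case, although the majority rule holds with a wide margin and all large subsets of instruments are well conditioned. The obstacle found by Penn et al. thus persists when partial identification and sampling error are both absent.

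In the language of coding theory, the majority rule says that the errors lie within half the minimum distance of a linear code. Dumer et al. (2003) proved hardness of decoding over finite fields for any fixed fraction of the minimum distance above one half. To our knowledge, NP-hardness below one half was not known, over either the rationals or a finite field. Our reduction reaches every fixed positive fraction in both settings.

Sect. 2 sets up the problem and states the main theorem. Sect. 3 describes the reduction, Sect. 4 gives its consequences for inference, and Sect. 5 gives two extensions. Sect. 6 reviews earlier work and Sect. 7 discusses limitations. Proofs are in the appendix.

## 2 PROBLEM SETUP

We observe candidate instruments $Z\in\mathbb R^n$, treatments $X$, and a scalar outcome $Y$. As in Penn et al. (2025), the outcome equation is

$$Y=\theta^*\cdot\Phi(X)+g_y(Z,\epsilon_y),$$

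where $\Phi$ is a known map into $\mathbb R^d$. Put

$$A=\operatorname{Cov}(Z,\Phi(X)),\qquad y=\operatorname{Cov}(Z,Y),\qquad \gamma=\operatorname{Cov}(Z,g_y).$$

Then $y=A\theta^*+\gamma$, and we call candidate $j$ valid if $\gamma_j=0$. A threshold $\tau\ge0$ and a budget $b$ define the feasible set

$$\mathcal T(\tau,b)=\{\theta:\ |(y-A\theta)_j|\le\tau\text{ for at least }b\text{ indices }j\}.$$

We write $A_S$ for the rows of $A$ indexed by $S$, $\|A\|$ for the operator norm, and $[q]=\{1,\dots,q\}$. The *weight* of a vector is its number of nonzero entries. Inputs are rational, and running time is measured in their bit length. The assumption NP $\neq$ RP says that NP-complete problems have no randomized polynomial-time algorithm.

### 2.1 Well-Posed Problems

Fix rational constants $R,\varepsilon,\delta>0$ with $R+3\varepsilon<1$, and let $d=\lfloor Rn\rfloor$.

**Definition 1 (Regularity).** The matrix $A$ is *regular* if it satisfies:

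- (R1) *Joint relevance:* every $d$ rows of $A$ are linearly independent.
- (R2) *Conditioning:* $\|A\|\le1$, and $\sigma_{\min}(A_S)\ge n^{-\delta}$ whenever $|S|\ge d+\varepsilon n$.

**Definition 2 (Well-posed and refuted instances).** Let $A$ be regular.

- The instance $(A,y)$ is *well-posed* if $y=A\theta^*+\gamma$, where $\theta^*\in\{-1,1\}^d$, $\|\gamma\|_2\le1$, and $\gamma$ has weight at most $\varepsilon n$.
- It is *refuted* if $\mathcal T(0,d+1)$ is empty.

A well-posed instance satisfies the generalized majority rule. Indeed, $\theta^*$ fits at least $(1-\varepsilon)n$ candidates, while (R1) implies that any other value fits fewer than $d+\varepsilon n$. A refuted instance lies at the opposite extreme, since any $d$ candidates can always be fitted.

### 2.2 Hardness under the Majority Rule

**Theorem 1 (Intractability).** Fix $R,\varepsilon,\delta$ as above and assume NP $\neq$ RP. Neither of the following tasks has a randomized polynomial-time algorithm that succeeds with probability at least $2/3$ on every instance:

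(a) given a well-posed instance, output the sign of $\theta_1^*$;

(b) given an instance that is well-posed or refuted, decide which it is.

For example, take $R=\varepsilon=\delta=0.01$. There are then a hundred instruments per treatment, 99% of them are valid, and each treatment either helps or harms by exactly one unit.

The theorem covers budgets on both sides of the majority threshold.

**Corollary 1.1 (Budget constraints).** Let $d+2\varepsilon n\le b\le(1-\varepsilon)n$ and $0\le\tau\le n^{-\delta-1/2}/2$. Unless NP = RP, no randomized polynomial-time algorithm finds a point of $\mathcal T(\tau,b)$ on every well-posed instance.

It also applies far inside the uniqueness range for sparse recovery given by Donoho and Elad (2003).

**Corollary 1.2 (Sparse recovery).** Consider rational $(n-d)\times n$ matrices $H$ in which every $n-d$ columns are independent. Unless NP = RP, no randomized polynomial-time algorithm recovers $\gamma$ from $(H,H\gamma)$ for all such $H$ and all rational $\gamma$ of weight at most $\varepsilon n$.

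## 3 THE REDUCTION

We reduce from the NP-complete problem Exact Cover. Given a binary matrix $E$ with $m$ nonzero columns and at most $m$ rows, it asks whether $Ez=\mathbf 1$ for some $z\in\{0,1\}^m$. We may assume that $m$ is large.

Our aim is an affine space containing one sparse vector, which encodes a cover, while every nonzero direction in the space is much denser. The sparse vector will become $\gamma$, and the directions will become the first stage.

Fix an integer $k\ge2$ and put $t=k+2$. Throughout, the exponent in $N^{O(1)}$ depends only on $k$, $R$ and $\varepsilon$.

### 3.1 A Sparse Encoding

The first step produces a linear system $\mathcal E$ in $x\in\mathbb R^N$. It includes the equation $\sum_i x_i=w$ and a homogeneous block $Bx=0$. A *solution* of $\mathcal E$ always means a solution in $\{0,1\}^N$.

Put $w_1=(1-\frac1{2t})w$. We call $\mathcal E$ *rigid*, with constant $\Lambda\ge1$, if the following hold.

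- (C1) If $|S|\le w_1$, then $\|v\|_\infty\le\Lambda\|v_{S^c}\|_\infty$ for all $v\in\ker B$.
- (C2) If $|S|\le kw/2$, there is a set $I$ with $|I|\le k$ such that $\|v\|_\infty\le\Lambda\|v_{I\cup S^c}\|_\infty$ for all $v\in\ker B$.

Thus no nonzero kernel vector is much sparser than a solution, and any $kw/2$ coordinates support at most $k$ independent kernel vectors.

**Lemma 1 (Encoding).** A randomized polynomial-time algorithm maps $E$ to such a system, with $w\ge m$, $N=w^\nu$ for a constant $\nu$, and integer coefficients bounded by $N^2$. For some $\Lambda=N^{O(1)}$:

(i) the system is rigid with probability at least $1-2w^{-w}$;

(ii) if $E$ has no exact cover, the system has no solution;

(iii) if $E$ has an exact cover, then with probability at least $N^{-2}$ the system is rigid and has exactly one solution.

### 3.2 Lifting to Moments

Call a polynomial a *constraint* if it is one of the $x_i^2-x_i$, or the difference between the two sides of an equation of $\mathcal E$. Let $\mathcal L$ be the space of linear functionals on polynomials of degree at most $t$ that annihilate all multiples of constraints within that degree.

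Put $M=N^t$ and $W=w^t$. For $L\in\mathcal L$, define

$$v(L)=\big(L(x_{i_1}\cdots x_{i_t})\big)_{i_1,\dots,i_t\in[N]}\in\mathbb R^M.$$

Let $\lambda(v)$ be the sum of the entries of $v$ divided by $W$. The constraint $\sum_i x_i-w$ gives $\lambda(v(L))=L(1)$. Define

$$\mathcal W=\{v(L):L\in\mathcal L\},\qquad \mathcal V=\mathcal W\cap\ker\lambda.$$

Rational bases for both spaces can be computed in polynomial time. Evaluation at a solution $x$ gives a binary vector $e=x^{\otimes t}\in\mathcal W$ with weight $W$ and $\lambda(e)=1$. If $\mathcal V=\mathcal W$, there is therefore no solution, and the reduction stops and answers "no".

The next lemma turns uniqueness of a binary solution into a statement about all real directions.

**Lemma 2 (Separation).** Suppose $\mathcal E$ is rigid and has at most one solution. Let $\mathcal S=\mathcal V$ if it has one, and $\mathcal S=\mathcal W$ if it has none. For some $\rho=N^{-O(1)}$, every nonzero $v\in\mathcal S$ has at least $D=kW/4$ entries of magnitude at least $\rho\|v\|_\infty$.

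The proof has two cases. If the tensor $v(L)$ involves many variables, (C1) makes it dense. If it involves few, (C2) expresses $L$ approximately through at most $k$ binary variables. Moments of degree $k+2$ then force $L$ to be close to a linear combination of evaluations at solutions.

### 3.3 Forming the Instruments

We take $n$ random sparse combinations of the $M$ coordinates. For large $k$, their sparsity can be chosen so that almost all miss the support of $e$, while almost all detect any given vector of $\mathcal S$. We then append random columns to reach $d$ treatments.

**Lemma 3 (Instruments).** For $k$ large enough in terms of $R$ and $\varepsilon$, a randomized polynomial-time algorithm maps $(\mathcal W,\lambda)$ to an instance $(A,y)$ with $n\ge M^2$. Under the hypotheses of Lemma 2, with probability $1-e^{-\Omega(n)}$ the instance is well-posed if $\mathcal E$ has a solution, and refuted otherwise.

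## 4 INFERENCE

Condition (R2) ensures that our hard instances contain enough information for estimation at moderate sample sizes. Consider the models

$$Z\sim\mathcal N(0,I_n),\qquad X=A^\top Z+U,\qquad Y=\theta^*\cdot X+\gamma\cdot Z+\xi.$$

Here $A,\theta^*,\gamma$ are as in a well-posed instance. The noise $(U,\xi)$ is centered Gaussian and independent of $Z$, with $\operatorname{Cov}(U)\preceq I_d$ and $\operatorname{Var}(\xi)\le2$. Correlation between $U$ and $\xi$ represents confounding.

Given $N_{\rm obs}$ independent observations, let $\hat A$ and $\hat y$ be the least-squares coefficients of $X$ and $Y$ on $Z$. The *subset estimator* $\hat\theta$ minimizes $\|(\hat y-\hat A\theta)_S\|_2$ over $\theta\in\mathbb R^d$ and sets $S$ of size $\lceil(1-\varepsilon)n\rceil$.

**Theorem 2 (Statistical–computational gap).** In this class of models:

(a) If $N_{\rm obs}\ge144n^{1+2\delta}$, then with probability at least $1-3e^{-n/2}$,

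$$\|\hat\theta-\theta^*\|_2\le24n^\delta\sqrt{n/N_{\rm obs}}.$$

(b) Unless NP = RP, no polynomial-time estimator using polynomially many observations finds the sign of $\theta_1^*$ with probability at least $3/4$ in every model. This remains true if it is given $A$ and $y$ exactly.

In particular, unless NP = RP, a polynomial-time 90% confidence interval for $\theta_1^*$ cannot exclude zero with probability 90% throughout the class. Subset search gives such an interval from $O(n^{1+2\delta})$ observations.

## 5 EXTENSIONS

Under a stronger complexity assumption, and without the conditioning guarantee, the invalid fraction can tend to zero.

**Theorem 3 (Vanishing invalid fraction).** Fix rational $R,\delta\in(0,1)$, and assume that NP does not have bounded-error algorithms running in quasi-polynomial time. No randomized polynomial-time algorithm recovers $\theta^*\in\{-1,1\}^d$ from every instance that has $d=\lfloor Rn\rfloor$, satisfies (R1), and has at most $n2^{-(\log n)^{1-\delta}}$ invalid instruments.

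The exact form of Lemma 2 works over any field, which gives the following result.

**Theorem 4 (Unique decoding).** Fix a finite field and a constant $\kappa>2$. Suppose we are given a generator matrix of a linear code with minimum distance $\Delta$, and a word within Hamming distance $\Delta/\kappa$ of the code. Unless NP = RP, no randomized polynomial-time algorithm finds the nearest codeword on all such inputs.

## 6 RELATED WORK

The multivariate majority rule is due to Liang et al. (2022). Mei et al. (2026) weaken its rank condition and develop inference for fixed dimensions. The budget formulation and the conjecture that motivates this paper come from Penn et al. (2025).

Amaldi and Kann (1995) study the hardness of satisfying many equations in a linear system. Guruswami and Raghavendra (2009) show that it is hard to distinguish almost satisfiable rational systems from those in which few equations can be satisfied. Neither result guarantees (R1). Hardness with that rank condition is known for Reed–Solomon codes over large fields, but with agreement only slightly above $d$ (Guruswami and Vardy, 2005; Gandikota et al., 2018). Vardy (1997) raises the question of hardness within half the minimum distance, and Dumer et al. (2003) approach that radius from above. Hecht and Safra (2025) prove related results for lattices with a unique short vector in $\ell_p$ norms, $p>2$.

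Other computational barriers in robust and sparse estimation rest on small-set expansion (Hardt and Moitra, 2013) or lattice problems (Gupte et al., 2024). Zhang et al. (2014) obtain a gap for sparse prediction from NP $\not\subseteq$ P/poly, expressed through a restricted eigenvalue. Our concern is recovery under the majority rule.

Several ingredients of the proof are borrowed. Encoding witnesses in a large family of sparse vectors goes back to Ajtai (1998), Micciancio (2001) and Dumer et al. (2003). Our projection step is a variant of Micciancio's probabilistic Sauer lemma, proved using spread families as in Alweiss et al. (2021). Isolation is due to Valiant and Vazirani (1986) and Mulmuley et al. (1987).

The closest technical precedents are Austrin and Khot (2014) and Bhattiprolu et al. (2025). They separate rank-one from higher-rank tensors by weight, and the latter use random kernels over the reals. The moment lift is of Sherali–Adams type (Sherali and Adams, 1990). Reading low-rank solutions as superpositions of assignments appears in Khot and Saket (2014) and Guruswami et al. (2026). We combine these ideas to bound the distance of the direction space on *satisfiable* instances, with an arbitrarily large constant gap and polynomial conditioning.

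## 7 DISCUSSION

These are worst-case results, obtained by randomized reductions with large polynomial exponents. They require the number of treatments to grow. For fixed $d$, subset enumeration takes polynomial time, and particular large problems may also be easy.

The results do constrain what can be proved about scalable methods. A uniform polynomial-time guarantee needs an assumption beyond a large valid majority and (R1)–(R2). Stronger conditioning is one such assumption. If $n^{-\delta}$ in (R2) is replaced by a constant $\sigma$, and $\varepsilon$ is small enough in terms of $\sigma$ and $R$, the usual null-space argument shows that least absolute deviations recovers $\theta^*$ (cf. Candès and Tao, 2005).

We do not know whether hardness persists with a constant condition number that depends on $\varepsilon$, or with a polynomially small invalid fraction.

## A PROOFS

We write $O^*(u)$ for a quantity bounded in absolute value by $N^{O(1)}u$. Binary vectors are identified with their supports.

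### A.1 Proof of Lemma 1

We begin with an estimate for random integer matrices.

**Lemma 4 (Small singular values).** Let $Q$ be an $\ell\times p$ matrix with independent entries uniform on $[q]$, where $1\le r\le p\le\ell/2$. Put $\eta=(256\ell q^2p^{2r})^{-1}$. The probability that $Q^\top Q$ has at least $r$ eigenvalues at most $\eta$ is at most $2^\ell q^{-r(\ell-2p)}$.

*Proof.* Let $g_1,\dots,g_\ell$ be the rows, and put $\Sigma_j=\eta I+\sum_{i\le j}g_ig_i^\top$. Let the columns of $U_j$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\Sigma_{j-1}$. Call step $j$ *idle* if $\|U_j^\top g_j\|_2<p^{-r/2}/2$.

By Cauchy–Binet, some $r\times r$ submatrix of $U_j$ has determinant at least $p^{-r/2}$ in absolute value. Its singular values are at most one, so each is at least $p^{-r/2}$. Fix the entries of $g_j$ outside the corresponding $r$ positions. At most one of the $q^r$ remaining choices makes the step idle. Each step is therefore idle with probability at most $q^{-r}$, given the past.

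On the event in the statement, every $\Sigma_{j-1}$ has $r$ eigenvalues at most $2\eta$. At a step that is not idle,

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=1+g_j^\top\Sigma_{j-1}^{-1}g_j\ge\frac{p^{-r}}{8\eta}=\Big(\frac{4\ell q^2}{\eta}\Big)^{1/2}.$$

The determinant never decreases. The arithmetic–geometric mean inequality gives $\det\Sigma_\ell/\det\Sigma_0\le(1+\ell q^2/\eta)^p$. Hence at least $\ell-2p$ steps are idle, and a union bound over their positions finishes the proof. ∎

**Construction.** Choose an integer $c>2k+2$ so large that, with $\nu=c^2+c+5$,

$$\Big(1-\frac1{2t}\Big)\nu-c(c-2k-2)\le-c-1. \tag{1}$$

Set $w=4\nu^2m^2$, $q=w^c$ and $N=w^\nu$. Let $x^\circ$ be the indicator of $[w]$. Draw the following independently:

- a $cw\times N$ matrix $H$ with independent entries uniform on $[q]$;
- an $m\times N$ matrix $P$ with independent Bernoulli entries of mean $\pi=1/(4mw)$;
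- a uniform vector $a\in[2N]^N$ and a uniform integer $a_0\in[2Nw]$.

Put $B=wH-(Hx^\circ)\mathbf 1^\top$. The system $\mathcal E$ is

$$\sum_i x_i=w,\qquad Bx=0,\qquad EPx=\mathbf 1,\qquad a\cdot x=a_0.$$

Its coefficients are bounded by $N^2$. For any solution, $Px$ is a nonnegative integer vector. Since $E$ has no zero column, $EPx=\mathbf 1$ forces $Px$ to be an exact cover. This proves (ii).

**Rigidity.** Consider the two pairs $(r,s)=(1,\lfloor w_1\rfloor)$ and $(r,s)=(k,\lfloor kw/2\rfloor)$. Both satisfy $s\le rw_1$. It suffices to prove (C1) and (C2) for sets $S$ of the corresponding size $s$.

Put $S'=S\cup[w]$, so that $|S'|\le(k+1)w$. Let $Q$ consist of the columns of $H$ in $S'$. By Lemma 4 and (1), the probability that some $S$ gives $r$ eigenvalues at or below the threshold of that lemma is at most

$$N^s\,2^{cw}q^{-r(c-2k-2)w}\le w^{w(c-r(c+1))}\le w^{-w}.$$

Suppose this happens for neither pair. The thresholds are all at least $N^{-O(1)}$.

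For $v\in\ker B$, put $v'=v-w^{-1}(\sum_i v_i)x^\circ$. Then $Hv'=0$, and $v'=v$ outside $S'$. It follows that

$$\|Qv'_{S'}\|_2=O^*(\|v_{S^c}\|_\infty).$$

Let $\mathcal U$ be spanned by $x^\circ$ and the at most $r-1$ eigenvectors of $Q^\top Q$ with small eigenvalues, extended by zeros. Then $\dim\mathcal U\le r$, and $v$ lies within $O^*(\|v_{S^c}\|_\infty)$ of $\mathcal U$.

Choose a set $I$ of rows on which a basis matrix of $\mathcal U$ has a maximal minor of largest absolute value. Cramer's rule gives $\|u\|_\infty\le r\|u_I\|_\infty$ on $\mathcal U$. Therefore

$$\|v\|_\infty=O^*(\|v_{I\cup S^c}\|_\infty).$$

For $r=k$ this is (C2). For $r=1$, the space $\mathcal U$ is spanned by $x^\circ$. As $|S|<w$, we may take $I\subseteq[w]\setminus S$, which gives (C1). This proves (i).

**Many sparse vectors survive.** Let $\mathcal X$ consist of the binary vectors of weight $w$ with $Hx=Hx^\circ$. These satisfy the first two parts of $\mathcal E$.

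On binary vectors of weight $w$, the map $x\mapsto Hx$ takes at most $(wq)^{cw}$ values. The columns of $H$ are exchangeable, so $|\mathcal X|$ is distributed as the size of the fiber of a uniformly random such vector. With probability at least $1/2$, therefore,

$$|\mathcal X|\ge\tfrac12\binom Nw(wq)^{-cw}\ge\tfrac12w^{4w}\ge w^{3w}.$$

This bound and rigidity hold together with probability at least $1/4$. Fix such an $H$.

**Some survivor encodes a given cover.** Let $z$ be an exact cover. Choose a set $K$ of largest size that is contained in at least $w^{-2|K|}|\mathcal X|$ members of $\mathcal X$. Let $\mathcal X'$ consist of these members with $K$ removed. They have common weight $w'=w-|K|$. Since $w^w\le|\mathcal X'|\le N^{w'}$, we have $w'\ge w/\nu$.

By maximality of $K$, a uniform member of $\mathcal X'$ contains any given $j$-set with probability at most $w^{-2j}$. The intersection size $\omega$ of two independent uniform members thus satisfies $\Pr(\omega\ge j)\le w^{-j}$. In particular, $\mathbb E\exp(\omega)\le2$.

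Take $x,x'\in\mathcal X'$ with intersection size $j$. For one row $P_i$, the ratio

$$\frac{\Pr(P_ix=P_ix'=z_i)}{\Pr(P_ix=z_i)^2}$$

equals $(1-\pi)^{-j}$ if $z_i=0$. If $z_i=1$, either one shared coordinate is selected, or one unshared coordinate is selected from each set. The ratio is then at most $(1-\pi)^{-j}(1+j/(\pi w'^2))$.

We have $(1-\pi)^{jm}\ge3/4$ and $m/(\pi w'^2)\le1$. The product of the ratios over all rows is therefore at most $\frac43\exp(j)$. All members of $\mathcal X'$ have the same probability of mapping to $z$, so the second moment inequality gives

$$\Pr(Px=z\text{ for some }x\in\mathcal X')\ge3/8.$$

Independently, the columns of $P$ in $K$ all vanish with probability at least $3/4$. Thus some $x\in\mathcal X$ satisfies $EPx=\mathbf 1$ with probability at least $1/4$.

**Isolation.** The isolation lemma of Mulmuley et al. (1987) states that, for any nonempty family in $\{0,1\}^N$ and uniform $a\in[2N]^N$, the minimizer of $a\cdot x$ is unique with probability at least $1/2$. Here the minimum equals $a_0$ with probability $1/(2Nw)$. The total success probability is at least $1/(64Nw)\ge N^{-2}$, proving (iii). ∎

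### A.2 Proof of Lemma 2

Let $v=v(L)\in\mathcal S$, with $\|v\|_\infty=1$. Reducing a polynomial to multilinear form does not increase its degree. Hence $L(f)$ depends only on the values of $f$ on $\{0,1\}^N$. Every nonconstant monomial of degree at most $t$ agrees on the cube with one of degree $t$. It therefore has $|L(f)|\le1$, and $|L(1)|\le N$ follows from $\sum_i x_i=w$.

Let $\eta=N^{-C}$, where the constant $C$ will be chosen large. The factors hidden in $O^*$ do not depend on $C$. Define

$$S=\{i:\ |v_{i,i_2,\dots,i_t}|>\eta\text{ for some }i_2,\dots,i_t\}.$$

If $j\notin S$, multiplying by a power of $x_j$ shows that

$$|L(f)|\le\eta\quad\text{for every monomial }f\text{ of degree at most }t\text{ containing }x_j. \tag{2}$$

**Case 1: $|S|>kw/2$.** Fixing all but one index of $v$ gives a vector in $\ker B$. By (C1), if such a vector has an entry of magnitude $\mu>0$, it has at least $w_1$ entries of magnitude at least $\mu/\Lambda$.

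For each $i\in S$, apply this observation successively to the remaining $t-1$ indices. We obtain $w_1^{t-1}$ or more entries with first index $i$ and magnitude at least $\eta\Lambda^{-t}$. Their total number is at least

$$\frac{kw}{2}\,w_1^{t-1}\ge\frac{kW}{4}.$$

The lemma holds in this case with $\rho=\eta\Lambda^{-t}$.

**Case 2: $|S|\le kw/2$.** We derive a contradiction. Take $I$ from (C2). By the Hahn–Banach theorem, each variable can be written as

$$x_i=\ell_i(x_I)+r_i(x_{S^c})+b_i(x).$$

Here all three terms are linear forms, $b_i$ vanishes on $\ker B$, and the coefficients of $\ell_i$ and $r_i$ have total absolute value at most $\Lambda$. Each $b_i$ is a combination of rows of $B$, so $L$ annihilates its multiples of degree at most $t$.

Write $\ell=(\ell_1,\dots,\ell_N)$. Substituting this decomposition into $f$ and using (2) gives

$$L(gf)=L\big(g\cdot f(\ell(x_I))\big)+O^*(\eta), \tag{3}$$

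whenever $\deg f+\deg g\le t$ and the coefficients of $f$ and $g$ are $O^*(1)$.

For $\alpha\in\{0,1\}^I$, let $\chi_\alpha$ be the multilinear indicator of $x_I=\alpha$. Its degree is at most $k$. Put

$$\mu_\alpha=L(\chi_\alpha),\qquad u_\alpha=\ell(\alpha)\in\mathbb R^N.$$

Both $|\mu_\alpha|$ and $\|u_\alpha\|_\infty$ are $O^*(1)$. On the cube, $f(\ell(x_I))=\sum_\alpha f(u_\alpha)\chi_\alpha$. Taking $g=1$ in (3) gives

$$L(f)=\sum_\alpha\mu_\alpha f(u_\alpha)+O^*(\eta) \tag{4}$$

for every monomial $f$ of degree at most $t$.

Next take $g=\chi_\alpha$ and let $f$ be a constraint. This is allowed because $t=k+2$. The left side of (3) vanishes, so

$$\mu_\alpha f(u_\alpha)=O^*(\eta). \tag{5}$$

Call $\alpha$ *heavy* if $|\mu_\alpha|\ge\sqrt\eta$. For a heavy $\alpha$, every constraint has value $O^*(\sqrt\eta)$ at $u_\alpha$. The inequality $\operatorname{dist}(u,\{0,1\})\le2|u^2-u|$ shows that $u_\alpha$ is within $O^*(\sqrt\eta)$ of a binary vector $x^\alpha$.

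Each linear constraint takes an integer value of size $O^*(\sqrt\eta)$ at $x^\alpha$. For large $C$ this value is zero, so $x^\alpha$ is a solution. Equation (4) becomes

$$L(f)=\sum_{\alpha\text{ heavy}}\mu_\alpha f(x^\alpha)+O^*(\sqrt\eta). \tag{6}$$

If there is no solution, the sum is empty. If there is exactly one, all the $x^\alpha$ coincide and $L(1)=0$. Taking $f=1$ then shows that the heavy coefficients sum to $O^*(\sqrt\eta)$.

In both cases, (6) gives $\|v\|_\infty=O^*(\sqrt\eta)$. For large $C$, this contradicts $\|v\|_\infty=1$. ∎

### A.3 Proof of Lemma 3

Put $\varepsilon_1=\min(\varepsilon,R)/4$ and $q_1=\lceil2/\varepsilon_1\rceil$. Choose $k\ge(4/\varepsilon_1)\ln(2/\varepsilon_1)$. Let $n\ge M^2$ be a fixed power of $N$, specified below.

**Coordinates.** Let $d_0=\dim\mathcal V$. We compute a basis matrix $F$ of $\mathcal V$ and a row set $I_0$ such that $F_{I_0}$ is the identity and all entries of $F$ have magnitude at most two.

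This is the exchange procedure of Awerbuch and Kleinberg (2008). Start from any nonsingular maximal minor of a rational basis, and express all rows in terms of the selected ones. If a coefficient exceeds two in magnitude, exchange the corresponding rows. This more than doubles the absolute minor. Nonzero minors have polynomial bit length, so the procedure stops after polynomially many exchanges.

Let $u\in\mathcal W$ be the unique vector with $\lambda(u)=1$ and $u_{I_0}=\frac12\mathbf 1$. If a solution exists, its tensor $e$ satisfies

$$2u=F\theta_0+2e,\qquad \theta_0=\mathbf 1-2e_{I_0}\in\{-1,1\}^{d_0}. \tag{7}$$

**Sampling.** Let $J$ be an $n\times M$ matrix with independent entries. Each is nonzero with probability $p_1=\ln(2/\varepsilon_1)/D$, and is then uniform on $[q_1]$.

A row meets the support of $e$ with probability at most $p_1W\le\varepsilon_1$. By Hoeffding's inequality, $Je$ has weight at most $\varepsilon n$, except with probability $e^{-\Omega(n)}$.

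Fix $v\in\mathcal S$ with $\|v\|_\infty=1$. A row misses all the large entries supplied by Lemma 2 with probability at most $\varepsilon_1/2$. Otherwise, condition on its support and on all its values except one at a large entry. At most one choice of that value gives $|J_jv|<\rho/2$. Thus

$$\Pr(|J_jv|<\rho/2)\le\varepsilon_1.$$

The unit sphere of $(\mathcal S,\|\cdot\|_\infty)$ has a net of radius $\rho/(4q_1M)$ and size $\exp(O(M\log N))$. Apply Hoeffding's inequality to each net point. Since $n\ge M^2$, with probability $1-e^{-\Omega(n)}$ every $v\in\mathcal S$ satisfies $|J_jv|\ge\rho\|v\|_\infty/4$ outside at most $2\varepsilon_1n$ rows. As $d\ge3\varepsilon_1n$,

$$\|J_Sv\|_2\ge\tfrac14\rho\sqrt{\varepsilon_1n}\,\|v\|_\infty\qquad(v\in\mathcal S,\ |S|\ge d). \tag{8}$$

Put $A_0=JF$ and $y_0=2Ju$. Since $\|F\theta\|_\infty\ge\|\theta\|_2/\sqrt M$, we have

$$\|A_0\|\le\sqrt n\,N^{O(1)},\qquad \sigma_{\min}((A_0)_S)\ge\sqrt n\,N^{-O(1)}\quad(|S|\ge d).$$

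If $d_0=0$, the statements about $A_0$ are vacuous.

**Padding.** Let $G$ be an $n\times(d-d_0)$ standard Gaussian matrix. Let $\tilde G$ be its entrywise rounding to multiples of $2^{-3n}$, which can be sampled in polynomial time up to exponentially small total variation error. Set

$$A=[A_0\ \ \tilde G],\qquad y=y_0+\tilde G\mathbf 1.$$

If a solution exists, (7) gives $y=A\theta^*+2Je$, with $\theta^*=(\theta_0,\mathbf 1)$.

**Rank.** For $|S|=d$, the matrix $(A_0)_S$ has independent columns. Hence $\det A_S$ is a nonzero polynomial of degree at most $n$ in the entries of $\tilde G$. Each entry takes any given value with probability at most $2^{-3n}$. The Schwartz–Zippel bound and a union bound give (R1), except with probability $n2^{-2n}$.

If there is no solution, $[F\ \ 2u]$ is a basis of $\mathcal S=\mathcal W$. By (8), $[A_0\ \ y_0]_S$ has independent columns whenever $|S|=d+1$. The same argument makes every maximal minor of $[A_0\ \ y_0\ \ \tilde G]$ nonzero. Thus $\mathcal T(0,d+1)$ is empty.

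**Conditioning.** We have $\|G\|\le3\sqrt n$, except with probability $e^{-n/2}$. Fix $S$ of size $s=\lceil d+\varepsilon n\rceil$. Let $\Pi$ project $\mathbb R^S$ onto the orthogonal complement of the columns of $(A_0)_S$.

For a unit vector $\phi$, the variable $\|\Pi G_S\phi\|_2^2$ is chi-squared with $s-d_0$ degrees of freedom. Its Laplace transform at $1/(2\zeta^2)$ gives

$$\Pr(\|\Pi G_S\phi\|_2\le2\zeta\sqrt n)\le e^{2n}\zeta^{s-d_0}\qquad(0<\zeta<1).$$

Take a $\zeta/3$-net of unit vectors, of size at most $(9/\zeta)^{d-d_0}$. Summing over this net and all $S$ gives probability at most $(18e^2)^n\zeta^{\varepsilon n}$. This is at most $e^{-n}$ for a small constant $\zeta$. Outside these events, $\sigma_{\min}(\Pi G_S)\ge\zeta\sqrt n$ for every such $S$.

If $\|(A_0)_S\theta+G_S\phi\|_2=r$, it follows that

$$\|\phi\|_2\le\frac{r}{\zeta\sqrt n},\qquad \|(A_0)_S\theta\|_2\le(1+3/\zeta)r.$$

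Rounding changes operator norms by at most $n2^{-3n}$. Hence there is an integer $C_1$, independent of the choice of $n$, such that

$$\|A\|\le\sqrt n\,N^{C_1},\qquad \sigma_{\min}(A_S)\ge\sqrt n\,N^{-C_1}\quad(|S|\ge d+\varepsilon n).$$

We may also assume $\|2Je\|_2\le\sqrt n\,N^{C_1}$ when a solution exists. Choose $n\ge M^2$ to be an even power of $N$ with $n^\delta\ge N^{2C_1}$. Dividing $A$ and $y$ by $\sqrt n\,N^{C_1}$ gives (R2) and the required bound on $\gamma$. ∎

### A.4 Proof of Theorem 1 and Its Corollaries

If $E$ has an exact cover, Lemmas 1–3 produce a well-posed instance with probability at least $N^{-2}/2$. If it has none, the reduction answers "no" or produces a refuted instance, except with probability $2w^{-w}+e^{-\Omega(n)}$.

Suppose (b) has a polynomial-time algorithm. Impose its time bound on all inputs, and reduce its error to $2^{-n}$ by repetition. Run the reduction $10N^2$ times, accepting if any output is declared well-posed. This decides Exact Cover with bounded error. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982).

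Suppose (a) has a polynomial-time algorithm. Well-posedness is preserved by permuting columns, so repetition recovers all of $\theta^*$ with high probability. Accept if the resulting vector fits at least $(1-\varepsilon)n$ candidates. This never happens on a refuted instance, so we have solved (b).

For Corollary 1.1, any $\theta\in\mathcal T(\tau,b)$ has residual at most $\tau$ on at least $d+\varepsilon n$ valid candidates. By (R2), $\|\theta-\theta^*\|_2\le n^\delta\tau\sqrt n\le1/2$. Thus $\theta$ reveals the signs of $\theta^*$.

For Corollary 1.2, compute a matrix $H$ whose kernel is the column space of $A$. A dependence among $n-d$ of its columns would give a nonzero vector $A\theta$ with $d$ zeros, contradicting (R1). Since $Hy=H\gamma$, a recovery algorithm would give $\gamma$, and then $\theta^*$. ∎

### A.5 Proof of Theorem 2

**(a)** Let $\mathbf Z$ be the matrix of observed instruments. With probability at least $1-e^{-n/2}$,

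$$\sigma_{\min}(\mathbf Z)\ge\sqrt{N_{\rm obs}}-2\sqrt n\ge\tfrac12\sqrt{N_{\rm obs}}.$$

Given $\mathbf Z$, the matrix $(\mathbf Z^\top\mathbf Z)^{1/2}(\hat A-A)$ has independent centered Gaussian rows with covariance at most $I_d$. The vector $(\mathbf Z^\top\mathbf Z)^{1/2}(\hat y-\hat A\theta^*-\gamma)$ has independent centered Gaussian entries with variance at most two. Each has norm at most $3\sqrt n$, except with probability $e^{-n/2}$.

Put $r=6\sqrt{n/N_{\rm obs}}\le n^{-\delta}/2$. On these events,

$$\|\hat A-A\|\le r,\qquad \|\hat y-\hat A\theta^*-\gamma\|_2\le r.$$

The objective is at most $r$ at $\theta^*$ and a valid set of the required size. It is therefore at most $r$ at the minimizer. The two sets intersect in a set $S$ with $|S|\ge(1-2\varepsilon)n\ge d+\varepsilon n$. Hence

$$\tfrac12n^{-\delta}\|\hat\theta-\theta^*\|_2\le\|\hat A_S(\hat\theta-\theta^*)\|_2\le2r,$$

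which is the stated bound.

**(b)** Given a well-posed $(A,y)$, draw independent $Z\sim\mathcal N(0,I_n)$, $U\sim\mathcal N(0,I_d/n)$ and $\xi'\sim\mathcal N(0,1)$. Set

$$X=A^\top Z+U,\qquad Y=y\cdot Z+\xi'.$$

This is a model in the class, with $\xi=\xi'-\theta^*\cdot U$ and $\operatorname{Var}(\xi)=1+d/n\le2$. Sampling it requires no knowledge of $\theta^*$. Polynomially many observations, rounded to polynomially many bits, can be simulated in polynomial time up to exponentially small total variation error. The estimator would therefore solve task (a) of Theorem 1. ∎

### A.6 Proof of Theorem 3

Let $D>W$. Consider a pair $(\mathcal W,\lambda)$ consisting of a subspace and a linear functional.

- It is *positive* if $\mathcal W$ contains a binary vector $e$ of weight $W$ with $\lambda(e)=1$, and every nonzero vector of $\mathcal W\cap\ker\lambda$ has weight at least $D$.
- It is *negative* if every nonzero vector of $\mathcal W$ has weight at least $D$.

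Lemmas 1 and 2, with $k=16$, supply such pairs with $D/W=4$.

**Squaring.** Let $\mathcal W'$ consist of the symmetric matrices $T$ whose rows $T_i$ lie in $\mathcal W$ and satisfy $T_{ii}=\lambda(T_i)$. Put $\lambda'(T)=\lambda(\operatorname{diag}T)$. We claim that the new pair has the same type, with parameters $W^2$ and $(D-W)^2$.

For a negative pair, a nonzero $T$ has at least $D$ nonzero rows, each of weight at least $D$.

For a positive pair, $ee^\top$ is the required binary vector. Let $S$ be the support of $e$, and suppose $\lambda'(T)=0$. Each $v\in\mathcal W$ agrees outside $S$ with $v-\lambda(v)e$. Thus either $v$ is a multiple of $e$, or it has at least $D-W$ nonzero entries outside $S$. If the block of $T$ on $S^c\times S^c$ is nonzero, its weight is therefore at least $(D-W)^2$.

If that block is zero, each row $T_i$ with $i\notin S$ is a multiple of $e$. Its coefficient is $\lambda(T_i)=T_{ii}=0$. By symmetry, all the other rows vanish outside $S$, so $T$ is a multiple of $ee^\top$. Now $\lambda'(T)=0$ gives $T=0$. This proves the claim.

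**Iteration.** The ratio $\kappa=D/W$ becomes $\kappa'=(\kappa-1)^2$, and $\kappa'-2\ge(\kappa-2)^2$ for $\kappa\ge4$. After $j$ steps, the length is $M'=M^{2^j}$ and the ratio is at least $2^{2^j}$.

Choose a constant $a$ with $a/(a+1)>1-\delta$, and choose $2^j$ between $(\log M)^a$ and $2(\log M)^a$. Put $n=M'^2$. The construction takes quasi-polynomial time, and the final ratio satisfies

$$\log\kappa=\Omega\big((\log n)^{a/(a+1)}\big).$$

**Instruments.** If the final functional vanishes on the final space, answer "no". Otherwise apply the coordinate, sampling and padding constructions of A.3, using $\varepsilon_1=R/4$ and the final $W,D$. Take $\mathcal S$ to be the kernel of the functional in the positive case, and the whole space in the negative case.

In the positive case, Markov's inequality bounds the invalid fraction by $2\ln(2/\varepsilon_1)/\kappa$ with probability at least $1/2$. This is at most $2^{-(\log n)^{1-\delta}}$ for large $n$.

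It remains to replace (8) by a rank statement. A row of $J$ annihilates any fixed nonzero vector of $\mathcal S$ with probability at most $\varepsilon_1$. For each set of fewer than $M'$ rows, choose a nonzero vector of $\mathcal S$ that they annihilate, if one exists, using only those rows. Except with probability $n^{M'}e^{-2\varepsilon_1^2n}$, each chosen vector is annihilated by at most $2\varepsilon_1n+M'<d$ rows.

Suppose $d$ rows annihilated a nonzero vector of $\mathcal S$. Their restrictions to $\mathcal S$ would be spanned by fewer than $M'$ of them, so they would all annihilate one of the chosen vectors. This is impossible. The rank argument of A.3 now applies, and the repetition and verification in A.4 give a quasi-polynomial algorithm for Exact Cover from any polynomial-time recovery algorithm. ∎

### A.7 Proof of Theorem 4

Let the field have $q$ elements. We reduce from 3-coloring a graph with $m$ vertices. Choose an integer $k\ge4\kappa$, and put $t=k+2$, $c=8t$, $w=cm$ and $N=w^c$. Define $w_1$, $W$ and $D$ as before.

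**Encoding.** Divide the $N$ variables into $w$ equal blocks. Require $x_i^2=x_i$, require products of distinct variables within a block to vanish, and require each block to sum to one. Associate one block with each vertex, and set all but three of its variables to zero. For each edge and each color, require the product of the two corresponding variables to vanish.

These constraints have degree at most two, and every solution has weight $w$. The number of solutions is $\chi N_0$, where $\chi\le3^m$ counts the colorings and $N_0=w^{(c-1)(w-m)}$.

Choose $\ell$ uniformly among the $O(m)$ integers with $2N_0\le q^\ell\le2q3^mN_0$. Add the constraints $Bx=0$, where $B$ is a uniform $\ell\times N$ matrix.

If $\chi>0$, some choice of $\ell$ makes the expected number $\mu$ of surviving solutions lie in $(1/(2q),1/2]$. Any two distinct solutions are linearly independent, so survival events are pairwise independent. Exactly one solution then survives with probability at least $\mu-\mu^2\ge1/(4q)$.

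**Rigidity.** For the two pairs $(r,s)$ in A.1, the probability that some $s$ coordinates support $r$ independent kernel vectors is at most

$$N^sq^{rs-r\ell}\le w^{rw(-c/(2t)+2+o(1))}\le w^{-w}$$

for large $m$. Outside these events, every nonzero kernel vector has weight greater than $w_1$. Moreover, for each $|S|\le kw/2$, there is a set $I$ with $|I|\le k$ such that the coordinates in $I\cup S^c$ determine a kernel vector.

**Separation.** Form $\mathcal L$ and $\mathcal W$ from these constraints. Define $\lambda(v(L))=L(1)$ and $\mathcal V=\mathcal W\cap\ker\lambda$. The functional is well defined, because $L(1)$ is the sum of $L(x_i)$ over one block.

Repeat A.2, letting $S$ index the nonzero slices of $v(L)$. Case 1 gives weight at least $D$. In Case 2, linear algebra supplies the decomposition of each $x_i$, and (3)–(5) hold without error terms. Thus $u_\alpha$ is a solution whenever $\mu_\alpha\ne0$, and $L$ is a linear combination of evaluations at solutions.

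If there is exactly one solution, every nonzero vector of $\mathcal V$ therefore has weight at least $D\ge\kappa W$. If there is none, the same holds for $\mathcal W$.

**Decoding.** Compute $u\in\mathcal W$ with $\lambda(u)=1$, answering "no" if none exists. With one solution, $u$ is at distance $W$ from the codeword $u-e\in\mathcal V$, so the promise of the theorem holds. With no solution, $u$ is at distance at least $D>W$ from every codeword.

Run the decoder on $(\mathcal V,u)$, using the zero codeword if $\mathcal V=\{0\}$. Accept if it returns a codeword within distance $W$. Repeating the construction $O(m)$ times decides 3-colorability with bounded error, which implies NP = RP. ∎
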